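\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}

\begin{document}

\title{Minimax redundancy for fast mixing Markov chains:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tatwawadi, Jiao and Weissman showed that universal compression of reversible Markov chains on $k$ states needs order $k^2$ samples, even if the relaxation time is at most $1+\frac{2+c}{\sqrt{k}}$. We give a short, self-contained proof of their redundancy lower bound, with slightly better constants and an explicit threshold on $k$. The proof uses random walks whose edge weights lie in $[\frac12,\frac32]$. For these walks a union bound replaces the limit theorems of random matrix theory, and a geometric series replaces the analysis of the pseudo-spectral gap.
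\end{abstract}

\section{Introduction}

A universal code compresses data without knowing their distribution, and its redundancy measures the cost of not knowing. If $X^n\sim p_\theta$ has entropy $H_\theta(X^n)$, and the code spends $L(x^n)$ bits on the sequence $x^n$, the redundancy is
\begin{equation}
r_n(L,\theta)=\frac1n\big(\E_\theta[L(X^n)]-H_\theta(X^n)\big).
\end{equation}
For a regular model with $d$ parameters, Rissanen~\cite{Ris84} identified the optimal rate $\frac{d\log n}{2n}$ as $n\to\infty$ with $d$ fixed. On a large alphabet $d$ can be comparable to $n$, and one needs bounds that are explicit in both.

Such bounds were obtained for memoryless sources by Davisson, McEliece, Pursley and Wallace~\cite{DMPW81}, and for Markov sources by Davisson~\cite{Dav83}. Tatwawadi, Jiao and Weissman~\cite{TJW18} reached the critical regime $n\asymp k^2$ for chains on $k$ states, and their lower bound holds even for reversible chains that are nearly i.i.d. They draw a chain at random by placing exponential weights on the edges of a complete graph. To control its spectrum they use the Bai--Yin theorem and results of Bordenave, Caputo and Chafa\"i~\cite{BCC10}. To control its transition counts they bound the pseudo-spectral gap of the non-reversible chain of pairs $(X_t,X_{t+1})$ and apply an inequality of Paulin~\cite{Pau15}.

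The closest later work is by Han, Jana and Wu~\cite[Section 3.2]{HJW21}. In studying prediction, they prove a lower bound of the same order for symmetric chains. Their prior is built from independent uniform variables bounded away from zero, an idea that we also use. Their bound is up to constant factors and does not impose a relaxation time of $1+O(k^{-1/2})$, so it does not recover the theorem of~\cite{TJW18}. This leaves the following question, which we answer affirmatively.

\begin{question}
Can the lower bound of~\cite{TJW18}, with its constants and its full range of relaxation times, be proved briefly from first principles?
\end{question}

\section{Preliminaries}

Let $\mathcal{M}_2(k)$ be the class of stationary first-order Markov chains on $[k]=\{1,\dots,k\}$, where $k\ge2$. A chain with transition matrix $K$ and stationary distribution $\pi$ is \emph{reversible} if $\pi_iK_{ij}=\pi_jK_{ji}$ for all $i,j$. When $\pi$ is positive, this says that $K$ is self-adjoint for the inner product $\langle f,g\rangle_\pi=\sum_i\pi_if(i)g(i)$. Writing its eigenvalues as $1=\lambda_1\ge\dots\ge\lambda_k$, we set
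\[
\lambda^*(K)=\max_{i\ge2}|\lambda_i|,\qquad \trel(K)=\frac{1}{1-\lambda^*(K)}.
\]
Let $\mathcal{M}_{2,\mathrm{rev}}(k,\trel)$ consist of the stationary reversible chains whose \emph{relaxation time} $\trel(K)$ is at most $\trel$. The minimax redundancies of the two classes are
\[
R_n(k)=\inf_L\sup_{\theta\in\mathcal{M}_2(k)}r_n(L,\theta),\qquad
R_n(k,\trel)=\inf_L\sup_{\theta\in\mathcal{M}_{2,\mathrm{rev}}(k,\trel)}r_n(L,\theta),
\]
where $L$ ranges over uniquely decodable codes on $[k]^n$.

A symmetric matrix $W=(w_{ij})$ of non-negative weights, with row sums $\rho_i>0$ and total $\rho=\sum_i\rho_i$, defines a stationary reversible chain, the \emph{random walk} on $W$:
\begin{equation}\label{eq.walk}
K_{ij}=\frac{w_{ij}}{\rho_i},\qquad \pi_i=\frac{\rho_i}{\rho},\qquad P(X_t=i,\,X_{t+1}=j)=\frac{w_{ij}}{\rho}.
\end{equation}

We use two textbook inequalities.
\begin{itemize}
\item \emph{Kraft's inequality}~\cite[Chapter 5]{CT06}. Every uniquely decodable code satisfies $\sum_x2^{-L(x)}\le1$. Conversely, positive integers $L(x)$ satisfying this inequality are the lengths of a prefix code.
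\item \emph{Weyl's inequality}~\cite[Section 1.3]{Tao12}. For real symmetric matrices $A$ and $B$, with eigenvalues listed in decreasing order, $|\lambda_i(A+B)-\lambda_i(A)|\le\|B\|$ for every $i$.
\end{itemize}

\subsection*{Notation}
Logarithms are in base $2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Vol$ for Lebesgue measure. The $k\times k$ identity and all-ones matrices are $I$ and $J$.

\section{Main Results}

Inequality~\eqref{eq.tjw} below is Theorem 1 of~\cite{TJW18}. We derive it from the slightly stronger~\eqref{eq.main}.

\begin{theorem}\label{thm.main}
Let $n\ge2$. If $k\ge200$ and $\trel\ge1+\frac{2}{\sqrt k-3}$, then
\begin{equation}\label{eq.main}
R_n(k,\trel)\ge\frac{k(k-1)}{4n}\log\frac{n-1}{9k(k-1)}-\frac1n.
\end{equation}
In particular, if $c>0$, $k\ge k_c=\max\{200,(3+6/c)^2\}$ and $\trel\ge1+\frac{2+c}{\sqrt k}$, then
\begin{equation}\label{eq.tjw}
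R_n(k,\trel)\ge\frac{k(k-1)}{4n}\log\frac{2(n-1)}{k(k-1)}
+\frac{k(k-1)}{4n}\log\frac{e}{16\pi\big(1+\frac{2+c}{\sqrt k}\big)}-\frac{\log k}{n}.
\end{equation}
\end{theorem}

Section~\ref{sec.lower} contains the whole proof. For completeness, Section~\ref{sec.upper} gives a counting proof of the companion upper bound, Theorem 2 of~\cite{TJW18}.

\begin{theorem}\label{thm.upper}
For all $n\ge1$,
\[
R_n(k)\le\frac{2k^2}{n}\log\Big(\frac{n}{k^2}+1\Big)+\frac{k^2}{n}+\frac{\log k+3}{n}.
\]
\end{theorem}

Since $R_n(k,\trel)\le R_n(k)$, Theorem~\ref{thm.upper} and substitution in~\eqref{eq.main} give the phase transition at $n\asymp k^2$.

\begin{corollary}
If $n/k^2\to\infty$, then $R_n(k,\trel)\to0$ uniformly in $\trel$. If $n=36k^2$, $k\ge k_c$ and $\trel\ge1+\frac{2+c}{\sqrt k}$, then $R_n(k,\trel)\ge\frac{k(k-1)-2}{72k^2}\ge\frac1{73}$.
\end{corollary}

\section{Theorem \ref{thm.main} Proof Roadmap}\label{sec.lower}

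A family of sources is hard to compress if its parameter ranges over a set of large volume and can be estimated accurately. This principle goes back to~\cite{DMPW81,Dav83} and also underlies~\cite{TJW18,HJW21}. We obtain it directly from Kraft's inequality, using a Gaussian test density as in the variational bound of~\cite{BA03}.

\begin{lemma}\label{lem.kraft}
Let $(p_u)_{u\in G}$ be distributions on $[k]^n$, where $G\subset\R^d$ has finite positive volume. Suppose that $\sigma>0$ and $\hat u:[k]^n\to\R^d$ satisfy $\E_u|\hat u(X^n)-u|^2\le d\sigma^2$ for all $u\in G$. Then for every uniquely decodable code $L$ there is a $u\in G$ with
\[
n\,r_n(L,u)\ge\log\Vol(G)-\frac d2\log(2\pi e\sigma^2).
\]
\end{lemma}

\begin{proof}
Let $\varphi(z)=(2\pi\sigma^2)^{-d/2}e^{-|z|^2/(2\sigma^2)}$ and $F(u)=\sum_{x^n}2^{-L(x^n)}\varphi(u-\hat u(x^n))$. Kraft's inequality gives $\int_{\R^d}F\le1$, so $F(u)\le1/\Vol(G)$ for some $u\in G$. For this $u$, Jensen's inequality gives
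\begin{align*}
-\log\Vol(G)
&\ge\log\E_u\bigg[\frac{2^{-L(X^n)}}{p_u(X^n)}\,\varphi\big(u-\hat u(X^n)\big)\bigg]\\
&\ge-n\,r_n(L,u)+\E_u\log\varphi\big(u-\hat u(X^n)\big)
\ \ge\ -n\,r_n(L,u)-\frac d2\log(2\pi e\sigma^2).\qedhere
\end{align*}
\end{proof}

We now construct a set $G$ of chains and check three things: it has large volume, its chains mix fast, and their parameters can be estimated. The uniform distribution on $G$ plays the role of the prior.

\subsection{Prior Construction}

Fix $k\ge200$ and let $d=k(k-1)/2$. Given $u=(u_{ij})_{i<j}\in\R^d$, let $U$ be the symmetric matrix with zero diagonal and entries $u_{ij}$ above the diagonal, and let $s=\frac1k\sum_{i,j}U_{ij}$ be its average row sum. Define
\[
G=\Big\{u\in[-\tfrac12,\tfrac12]^d:\ \|U\|\le\sqrt k,\ |s|\le1\Big\}.
\]
For $u\in G$, let $p_u$ be the law of $X^n$ under the random walk on
\[
W=J+U-sI.
\]
Each edge has weight $1+u_{ij}\in[\frac12,\frac32]$, and each loop has weight $1-s\ge0$. Hence, for every $u\in G$,
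\begin{equation}\label{eq.weights}
\rho=k^2,\qquad \rho_i\ge\frac{k-1}{2},\qquad K_{ij}\le\frac{3}{k-1}\quad(i\ne j).
\end{equation}
These three deterministic facts keep the proof short. The first makes the edge probabilities affine in $u$. The second removes any need for concentration of the row sums. The third makes crossings of an edge at different times almost uncorrelated.

The entries of $U$ are also small enough that the standard net argument~\cite[Section 2.3]{Tao12}, although not sharp, gives the constant we need.

\begin{lemma}\label{lem.volume}
$\Vol(G)\ge\frac12$.
\end{lemma}

\begin{proof}
Draw $u$ uniformly from $[-\frac12,\frac12]^d$, so that $\Vol(G)=P(u\in G)$. Comparing Taylor coefficients gives $\E e^{\beta u_{ij}}=\frac{\sinh(\beta/2)}{\beta/2}\le e^{\beta^2/24}$ for real $\beta$. For a unit vector $y\in\R^k$ we have $y^TUy=\sum_{i<j}2y_iy_ju_{ij}$ and $\sum_{i<j}(2y_iy_j)^2\le2$, so $\E e^{\beta y^TUy}\le e^{\beta^2/12}$. Markov's inequality with $\beta=\pm6a$ yields
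\begin{equation}\label{eq.tail}
P\big(|y^TUy|>a\big)\le2e^{-3a^2}\qquad(a>0).
\end{equation}
The choice $y=k^{-1/2}(1,\dots,1)^T$ gives $P(|s|>1)\le2e^{-3}$.

Let $\mathcal N$ be a maximal set of unit vectors with pairwise distances greater than $\frac14$. The balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$, so $\mathcal N$ has at most $9^k$ elements. Let $z$ be a unit eigenvector of $U$ whose eigenvalue has modulus $\|U\|$. By maximality, some $y\in\mathcal N$ has $|y-z|\le\frac14$. Write $y=\alpha z+y'$ with $y'\perp z$. Then $|y'|\le\frac14$ and $z^TUy'=0$, so
\[
|y^TUy|\ge(\alpha^2-|y'|^2)\|U\|=(1-2|y'|^2)\|U\|\ge\tfrac78\|U\|.
\]
Thus $\|U\|>\sqrt k$ forces $|y^TUy|>\frac78\sqrt k$ for some $y\in\mathcal N$. By~\eqref{eq.tail} and a union bound,
\[
P(u\notin G)\le2e^{-3}+2\big(9e^{-147/64}\big)^k\le0.1+2(0.91)^k\le\tfrac12.\qedhere
\]
\end{proof}

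For the spectrum we split the symmetrized transition matrix into a rank-one part and a small part, as in~\cite{BCC10,TJW18}. Here the rank-one part need not be the projection on the top eigenvector, and we can read it off from $W$.

\begin{lemma}\label{lem.mixing}
For every $u\in G$, we have $\trel(K)\le1+\frac{2}{\sqrt k-3}\le1.2$.
\end{lemma}

\begin{proof}
Let $D=\mathrm{diag}(\rho_1,\dots,\rho_k)$. The matrix $K=D^{-1}W$ is similar to
\[
D^{-1/2}WD^{-1/2}=D^{-1/2}JD^{-1/2}+D^{-1/2}(U-sI)D^{-1/2}.
\]
The first summand is positive semidefinite of rank one, so all its eigenvalues after the first are zero. By Weyl's inequality and~\eqref{eq.weights},
\[
\lambda^*(K)\le\frac{\|U\|+|s|}{\min_i\rho_i}\le\frac{\sqrt k+1}{(k-1)/2}=\frac{2}{\sqrt k-1}.
\]
Therefore $\trel(K)\le\frac{\sqrt k-1}{\sqrt k-3}=1+\frac{2}{\sqrt k-3}$, which is at most $1.2$ for $k\ge200$.
\end{proof}

Following~\cite{TJW18}, we estimate the weight of an edge by counting its crossings. For $i<j$, let $N_{ij}$ be the number of times $t\in[n-1]$ with $\{X_t,X_{t+1}\}=\{i,j\}$, and set
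\[
\hat u_{ij}=\frac{k^2N_{ij}}{2(n-1)}-1.
\]

\begin{lemma}\label{lem.variance}
For every $u\in G$, we have $\E_u|\hat u-u|^2\le\dfrac{1.05\,d^2}{n-1}$.
\end{lemma}

\begin{proof}
Fix $i<j$, and let $Y_t$ be the indicator of the event $\{X_t,X_{t+1}\}=\{i,j\}$. By~\eqref{eq.walk} and~\eqref{eq.weights}, its mean is $q=q_{ij}=2(1+u_{ij})/k^2$. In particular, $\hat u_{ij}$ is unbiased.

Let $g(i)=K_{ij}$, $g(j)=K_{ji}$, and $g=0$ on all other states. Then $\E[Y_t\mid X_t]=g(X_t)$, and by reversibility $\E[Y_t\mid X_{t+1}]=g(X_{t+1})$. For $r\ge1$, the Markov property therefore gives
\[
\E[Y_tY_{t+r}]=\E\big[Y_t\,(K^{r-1}g)(X_{t+1})\big]=\langle g,K^{r-1}g\rangle_\pi.
\]
The function $g$ has mean $q$ under $\pi$, so $g-q$ is orthogonal to the constants. Also $0\le g\le\frac3{k-1}$ by~\eqref{eq.weights}. Hence
\[
\Cov(Y_t,Y_{t+r})=\langle g-q,K^{r-1}(g-q)\rangle_\pi
\le\lambda^*(K)^{r-1}\langle g,g\rangle_\pi
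\le\lambda^*(K)^{r-1}\frac{3q}{k-1}.
\]
Using $\Var(Y_t)\le q$ and summing the geometric series, we get
\[
\Var(N_{ij})\le(n-1)\,q_{ij}\Big(1+\frac{6\,\trel(K)}{k-1}\Big).
\]
Finally, $\sum_{i<j}q_{ij}\le1$, since the $q_{ij}$ are probabilities of disjoint events. With Lemma~\ref{lem.mixing} and $k\ge200$, this gives
\[
\E_u|\hat u-u|^2=\frac{k^4}{4(n-1)^2}\sum_{i<j}\Var(N_{ij})
\le\frac{d^2}{n-1}\Big(\frac{k}{k-1}\Big)^2\Big(1+\frac{7.2}{k-1}\Big)
\le\frac{1.05\,d^2}{n-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

By Lemma~\ref{lem.mixing}, every chain indexed by $G$ belongs to $\mathcal{M}_{2,\mathrm{rev}}(k,\trel)$. By Lemmas~\ref{lem.volume} and~\ref{lem.variance}, Lemma~\ref{lem.kraft} applies with $\Vol(G)\ge\frac12$ and $\sigma^2=1.05\,d/(n-1)$. Since $2\pi e\cdot1.05<18$,
\[
nR_n(k,\trel)\ge\frac d2\log\frac{n-1}{18d}-1,
\]
which is~\eqref{eq.main}.

The condition $k\ge(3+6/c)^2$ gives $\frac{2}{\sqrt k-3}\le\frac{2+c}{\sqrt k}$, so~\eqref{eq.main} holds under the hypotheses of~\eqref{eq.tjw}. Its right side is at least that of~\eqref{eq.tjw}, because $9<8\pi/e$ and $1\le\log k$. \qed

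\begin{remark}
The loops also make the parameter set fully $d$-dimensional, matching the coefficient $d/2$ of $\log n$. The loop-free chains used in~\cite{TJW18} form a simplex of dimension $d-1$, although the entropy computation there counts $d$ coordinates.
\end{remark}

\begin{remark}
The constant $2$ in the condition on $\trel$ is not a threshold. For $0<\delta\le1$, the set $\delta G\subseteq G$ has volume at least $\delta^d/2$, and the proof of Lemma~\ref{lem.mixing} gives $\lambda^*(K)\le\frac{2\delta}{\sqrt k-1}$ on it. Hence~\eqref{eq.main} holds for $\trel\ge1+\frac{2\delta}{\sqrt k-3}$, with $n-1$ replaced by $\delta^2(n-1)$.
\end{remark}

\section{Theorem \ref{thm.upper} Proof}\label{sec.upper}

We use classical enumerative coding~\cite{Cov73}; see~\cite[Lemma 7]{HJW21} for a sharper bound from a sequential code. Let $m=k^2$. Put two sequences in the same class if they have the same first symbol and the same number of transitions $a\to b$ for all $a,b\in[k]$. The counts are $m$ non-negative integers with sum at most $n$, so the number of classes is $T\le k\binom{n+m}{m}$.

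Let $M(x^n)$ be the size of the class of $x^n$. Since $\sum_{x^n}\frac{1}{TM(x^n)}=1$, there is a prefix code with lengths $L(x^n)=\lceil\log(TM(x^n))\rceil$. A Markov source is constant on each class, so $p_\theta(x^n)\le1/M(x^n)$. Consequently, for every $\theta$,
\[
n\,r_n(L,\theta)=\E_\theta\big[L(X^n)+\log p_\theta(X^n)\big]\le\log T+1\le\log\binom{n+m}{m}+\log k+1.
\]
It remains to check that $\binom{n+m}{m}\le2^m(1+\frac nm)^{2m}$. For $n\ge m$, this follows from $\binom{n+m}{m}\le e^m(1+\frac nm)^m$ and $e\le2(1+\frac nm)$. For $n\le m$, it follows from $\binom{n+m}{m}\le2^{m+n}$ and $2^{n/m}\le1+\frac nm$. \qed

\end{document}
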